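\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\partial}
\newcommand{\ra}{\rangle}
\newcommand{\la}{\langle}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\title{Achieving all odd Collatz permutations of modes with one moving Dirac wall in a Neumann--Dirichlet box, and undecidability of the energy growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This work concerns the equation $i\dd_t\psi=-\dd^2_{xx}\psi+\eta(t)\delta_{x=a(t)}\psi$ on $(0,1)$, with a Neumann condition at $0$ and a Dirichlet condition at $1$. The controls are smooth cycles in which the potential is raised to an impenetrable wall ($\eta=+\infty$), moved and removed, finitely many times. It is raised and removed at rational points $p/q$ with $q-p$ odd. We prove that such a cycle permutes all the eigenmodes, up to phases and to a smoothing operator, whatever its period. The permutations which occur are exactly the odd, sign-preserving permutations of the integers that are affine on residue classes. We deduce that no algorithm can tell, from the list of the rational points, whether the periodic repetition of a cycle makes the energy of generic smooth states grow exponentially, or keeps the energy of every smooth state below any power of the number of periods. The existence of absolutely continuous Floquet spectrum is undecidable as well. For one explicit cycle, it is equivalent to the existence of an infinite orbit of Collatz's original permutation.
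\end{abstract}

\section{Introduction}

We study a particle in the interval $(0,1)$ under the action of one Dirac potential of variable strength and position,
\begin{equation}\label{eq_1}
\left\{
\begin{array}{ll}
i\dd_t\psi=-\dd^2_{xx}\psi+\eta(t)\delta_{x=a(t)}\psi, & x\in(0,1),\ t>0,\\
\dd_x\psi(t,0)=\psi(t,1)=0,\\
\psi(0)=\psi^0\in L^2((0,1),\C).
\end{array}
\right.
\end{equation}
Here $a(t)\in(0,1)$ and $\eta(t)\in[0,+\infty]$. The value $+\infty$ stands for an impenetrable wall, that is, for the condition $\psi(t,a(t))=0$. When $\eta=0$, the eigenmodes are
$$
w_k(x)=\sqrt2\cos\big((k-\tfrac12)\pi x\big),\qquad k\in\N^*.
$$
By reflection, \eqref{eq_1} also describes the even states of a Dirichlet box with two symmetric Dirac potentials of the same strength.

\medskip

Castro and Duca \cite{CD} showed that several moving Dirac potentials of finite strength can approximately permute finitely many modes of a Dirichlet box. Their strategy comes from \cite{DJT} and from Turaev \cite{Tur}. Turaev observed that slowly inserting, moving and removing an impenetrable wall permutes the whole sequence of modes, and he predicted that the repetition of this cycle typically makes the energy grow exponentially. This leaves two questions. Which permutations of the whole sequence can be achieved? Does the true solution follow the permutation for an infinite time, when the period is fixed? We answer them for \eqref{eq_1} when the wall is inserted and removed at \emph{admissible} points, namely rationals $p/q\in(0,1)$ with $q-p$ odd.

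\medskip

The following example shows what happens. Raise the wall at $x=1/2$. The frequencies of the left compartment are $\pi,3\pi,5\pi,\dots$ and those of the right one are $2\pi,4\pi,\dots$, so the modes of odd index go to the left and those of even index to the right. Now move the wall to $x=2/3$. The frequencies become $\frac34\pi,\frac94\pi,\frac{15}4\pi,\dots$ and $3\pi,6\pi,\dots$. When the wall is removed, the two lists are merged in increasing order. The resulting permutation is
\begin{equation}\label{collatz}
2n\mapsto3n,\qquad 4n+1\mapsto3n+1,\qquad 4n-1\mapsto3n-1.
\end{equation}
This is the inverse of the permutation that Collatz wrote down in 1932 (see \cite{Lag,Con2}). To our knowledge, it is still unknown whether it has an infinite orbit.

We call \emph{odd Collatz permutation} a permutation $\sigma$ of $\Z$ such that $\sigma(-k)=-\sigma(k)$, $\sigma(\N^*)=\N^*$, and $\sigma$ is affine on each residue class modulo some integer. A \emph{cycle} is a finite succession of smooth motions like the one above, between admissible points (see Section \ref{sec_cycles}). Our results are the following.

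\begin{enumerate}
\item A cycle of any period sends $w_k$ to $w_{\sigma(k)}$, up to a phase and to an error smaller than any power of $1/k$, for an explicit permutation $\sigma$ (Theorem \ref{th_well}).
\item The permutations obtained in this way are exactly the odd Collatz permutations (Theorem \ref{th_perm}).
\item Stability is undecidable. To each program one can effectively associate a finite list of admissible points. If the program halts, every cycle through these points has absolutely continuous Floquet spectrum, and the energy of generic states grows exponentially with the number $n$ of periods. Otherwise there is no such spectrum, and the energy of every smooth state is $O(n^\varepsilon)$ for all $\varepsilon>0$ (Theorem \ref{th_und}). Moreover, a single slow cycle can run a universal computation, with an error that stays small forever (Theorem \ref{th_univ}).
\end{enumerate}

Two explicit cases are worth noting. The cycle from $1/2$ to $2/3$ has absolutely continuous spectrum if and only if \eqref{collatz} has an infinite orbit (Corollary \ref{cor_collatz}). For the cycle from $1/2$ to $1/6$, run slowly enough, the energy of \emph{every} nonzero state of finite energy is of order $9^n$ (Corollary \ref{cor_nine}).

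\medskip

There are two main difficulties. The first is to obtain an adiabatic estimate for all the modes at once, while $\eta$ blows up in finite time. The boundary conditions matter here. At an admissible point, the frequencies of the two compartments stay uniformly apart, so the adiabatic approximation improves as the energy increases. The second difficulty is algebraic. One motion of the wall rescales both compartments, and so it displaces essentially all the modes. We have to combine such motions into operations which exchange prescribed residue classes and fix everything else.

\medskip

{\noindent\bf\underline{Some bibliography}}
\smallskip

The closest works are \cite{CD,DJT,Tur}. The permutation theorems of \cite{CD,DJT} concern finitely many modes and a finite time, and the analysis of \cite{Tur} takes place within the adiabatic approximation. A rigorous study of the dynamics generated by such permutations is proposed in \cite{DJT}. Adiabatic cycles of a Dirac wall were also considered in \cite{KMT}, and permutations by deformation of a domain in \cite{DJT2}. For control by the strength of a fixed point interaction, see \cite{BLP}.

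The use of adiabatic expansions at high energy, for systems with growing spectral gaps, is due to Howland \cite{How} and Nenciu \cite{Nen}. For regular perturbations, it excludes absolutely continuous spectrum and gives bounds of order $t^\varepsilon$ on the energy. We use the same idea on each stage of a cycle. The conclusions differ because the labelling of the modes changes from one stage to the next.

Conway \cite{Con1} proved that the iteration of maps which are affine on residue classes is undecidable, by storing the counters of a machine in the exponents of primes. We use his coding, together with the reversible tour of a configuration tree from \cite{LMT}. Groups generated by exchanges of residue classes were studied by Kohl \cite{Kohl}. Undecidability is known for several classical dynamics \cite{Moore,Tao,CMPP} and for the spectral gap of quantum spin systems \cite{CPW}. We are not aware of an earlier result of this type for the stability of one periodically driven particle in an interval.

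\medskip

{\noindent\bf\underline{Scheme of the work}}
\smallskip

Section \ref{sec_well} defines the cycles and proves the well-posedness of \eqref{eq_1}, together with the adiabatic estimate. Section \ref{sec_perm} determines the permutations that can be achieved. Section \ref{sec_long} relates the long-time dynamics to the orbits of the permutation. Section \ref{sec_und} contains the undecidability results and some comments on the hypotheses.

\section{Well-posedness}\label{sec_well}

In this section, we construct the flow of \eqref{eq_1} along a cycle and compare it with a permutation. We write $\|\cdot\|$ for the norm of $L^2$ and for the operator norm. The scalar product is antilinear in its first argument, $\N=\{0,1,\dots\}$, and $\rnd{x}$ is the integer nearest to $x$.

\subsection{Cycles and their permutations}\label{sec_cycles}

Suppose that there is an impenetrable wall at $a$. We label the $n$-th mode of $(0,a)$ by $\kappa=2n-1$ and the $n$-th mode of $(a,1)$ by $\kappa=2n$. The mode of label $\kappa$ has eigenvalue $\pi^2x_a(\kappa)^2$, where
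$$
x_a(\kappa)=\frac{\kappa}{2a}\quad(\kappa\text{ odd}),\qquad x_a(\kappa)=\frac{\kappa}{2(1-a)}\quad(\kappa\text{ even}).
$$
We use these formulas for all $\kappa\in\Z$. The next lemma is a form of the Rayleigh--Beatty theorem.

\begin{lemma}\label{le_beatty}
Let $a=p/q$ be admissible. The numbers $x_a(\kappa)$ stay at a distance at least $c_a>0$ from $\Z+\frac12$, and
$$
g_a(\kappa)=\rnd{x_a(\kappa)}
$$
is an odd Collatz permutation.
\end{lemma}

\begin{proof}
The number $2x_a(\kappa)$ equals $\kappa q/p$ for odd $\kappa$, and $\kappa q/(q-p)$ for even $\kappa$. As $q-p$ is odd, it is never an odd integer. Its denominator is bounded, which gives $c_a$.

Let $h=k+\frac12$ with $k\in\N$. The number of $\kappa\geq1$ with $x_a(\kappa)<h$ is $\lfloor ha+\frac12\rfloor+\lfloor h(1-a)\rfloor$. The two arguments are not integers and their sum is $k+1$, so this number is $k$. Hence $g_a$ is a permutation of $\N^*$. It is odd, and affine on the classes modulo $2p(q-p)$.
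\end{proof}

Let $a,b$ be admissible. A \emph{motion from $a$ to $b$} consists of four stages of positive duration.
\begin{enumerate}
\item[(i)] The position is $a$, and $\eta$ increases from $0$ to $+\infty$.
\item[(ii)] We have $\eta=+\infty$, and the wall moves from $a$ to $b$ inside $(0,1)$.
\item[(iii)] The position is $b$, and $\eta$ decreases from $+\infty$ to $0$.
\item[(iv)] We have $\eta=0$, and the position is brought to the start of the next motion.
\end{enumerate}
In the interior of (i) and (iii), $\eta$ is finite. A \emph{cycle} is a succession of motions from $a_j$ to $b_j$, $j=1,\dots,N$, repeated with a period $T>0$, such that $a(t)$ and $1/(1+\eta(t))$ are $C^\infty$ functions of $t$. Its \emph{permutation} is
\begin{equation}\label{sigma}
\sigma=g_{b_N}g_{a_N}^{-1}\cdots g_{b_1}g_{a_1}^{-1}.
\end{equation}
The cycle \emph{slowed down by $\tau\geq1$} has controls $\eta(t/\tau)$ and $a(t/\tau)$. A \emph{solution} of \eqref{eq_1} is a continuous function with values in $L^2$ which follows, in the interior of each stage, the usual unitary propagator. We recall these propagators in Section \ref{sec_proof_well}.

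\begin{theorem}\label{th_well}
Consider a cycle with permutation $\sigma$, slowed down by $\tau\geq1$. Equation \eqref{eq_1} has a unique solution for each $\psi^0\in L^2$, and the flow is unitary. Let $\Gamma:\psi^0\mapsto\psi(\tau T)$ be the Floquet operator. There exist $\alpha_k\in\C$ with $|\alpha_k|=1$ such that, for every $M\in\N$,
\begin{equation}\label{main_est}
\|\Gamma w_k-\alpha_kw_{\sigma(k)}\|\leq C_M(\tau k)^{-M},\qquad k\in\N^*,
\end{equation}
where $C_M$ depends only on $M$ and on the cycle.
\end{theorem}

\subsection{The adiabatic regime}

Let $H(s)$, $s\in[0,1)$, be self-adjoint operators whose resolvents $R(z,s)=(H(s)-z)^{-1}$ are compact and smooth in $s$. Suppose that the eigenvalues $\lambda_1(s)<\lambda_2(s)<\cdots$ are simple. Suppose also that $i\dd_s\psi=\tau H(s)\psi$ has a unitary propagator $U(s)$ from $0$ to $s$, which gives classical solutions for data in $D(H(0))$. Choose unit eigenvectors $\phi_k(s)$ with $\la\phi_k,\phi_k'\ra=0$.

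\begin{lemma}\label{le_adiab}
Let $\tau\geq1$. Assume that, for all $k$ and $s$,
\begin{enumerate}
\item[(a)] $\lambda_k(s)$ is at a distance at least $2ck$ from the other eigenvalues;
\item[(b)] for each $m\geq1$, the supremum of $\|\dd_s^mR(z,s)\|$ over $|z-\lambda_k(s)|=ck$ is at most $K_mk^{-1+m/4}$ and, for fixed $k$, it tends to $0$ as $s\to0$ and as $s\to1$.
\end{enumerate}
Then $\phi_k(s)$ has a limit $\phi_k(1)$. If these limits form a Hilbert basis, then $U(s)$ converges strongly to a unitary operator $U(1)$, and
$$
\min_{|\alpha|=1}\|U(1)\phi_k(0)-\alpha\phi_k(1)\|\leq C_M(\tau k)^{-M}
$$
for every $M$, with $C_M$ depending only on $M$, $c$ and the $K_m$.
\end{lemma}

\begin{proof}
We omit the index $k$. We say that a function $f(s)$ has \emph{order $d$} if $\|\dd_s^mf\|\leq C_mk^{d+m/4}$ for all $m\geq0$. Orders add under products, a derivative raises the order by $1/4$, and the primitive vanishing at $0$ has the same order as $f$. We say that $f$ is \emph{flat} if its derivatives of positive order tend to $0$ at both ends.

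\smallskip\noindent
{\bf 1) Spectral data.} Let $P$ be the projector on $\phi$ and let $S=(H-\lambda)^{-1}(1-P)$. Fix $s_0$, put $z_0=\lambda(s_0)$, and integrate on the circle $|z-z_0|=ck$. For $s$ near $s_0$,
$$
P=\frac{-1}{2\pi i}\oint R\,dz,\qquad
\lambda-z_0=\frac{-1}{2\pi i}\oint(z-z_0)\la\phi,R\phi\ra\,dz,\qquad
S=\frac1{2\pi i}\oint\frac{R\,dz}{z-\lambda}.
$$
We differentiate at $s=s_0$ and use $\phi'=P'\phi$. We find successively that $P$ and $\phi$ have order $0$, that $|\lambda^{(m)}|\leq C_mk^{1+m/4}$ for $m\geq1$, and that $S$ has order $-1$. All of them are flat. In particular, $\phi$ and $\lambda$ have limits at $s=1$.

\smallskip\noindent
{\bf 2) Approximate solutions.} Set $u_0=\phi$ and
$$
u_{m+1}=iSu_m'+\beta_{m+1}\phi,\qquad\beta_{m+1}(s)=\int_0^s\la\phi',iSu_m'\ra.
$$
Since $Su_m'\perp\phi$, the choice of $\beta_{m+1}$ gives $\la\phi,u_{m+1}'\ra=0$. Thus $(H-\lambda)u_{m+1}=iu_m'$ for every $m$. By induction, $u_m$ is flat and has order $-m/2$. For $m\geq1$, flatness gives $u_m(0)=0$ and $u_m(1)\in\C\phi(1)$. With $\theta(s)=\tau\int_0^s\lambda$, the function
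$$
\chi=e^{-i\theta}\sum_{m=0}^L\tau^{-m}u_m
\qquad\text{satisfies}\qquad
(i\dd_s-\tau H)\chi=ie^{-i\theta}\tau^{-L}u_L'.
$$
Pairing with classical solutions, we see that $U(s)^{-1}\chi(s)$ is Lipschitz, with constant at most $\varepsilon_k=C_L\tau^{-L}k^{-L/2+1/4}$.

\smallskip\noindent
{\bf 3) Conclusion.} The case $L=0$ shows that $U(s)^{-1}\phi_k(1)$ converges as $s\to1$. Hence $U(s)^{-1}$ converges strongly to an isometry $W$. For general $L$, we obtain $\|\gamma W\phi_k(1)-\phi_k(0)\|\leq\varepsilon_k$ for some $\gamma\in\C$. Then $||\gamma|-1|\leq\varepsilon_k$, and we may take $|\gamma|=1$ at the cost of doubling $\varepsilon_k$.

For $L=2$, this shows that $W$ differs from a unitary operator by a Hilbert--Schmidt one. So $W$ is an isometry of index zero, and it is unitary. It follows that $U(s)\to W^{-1}$ strongly. Taking $L=2M+1$ gives the estimate.
\end{proof}

\subsection{Proof of Theorem \ref{th_well}}\label{sec_proof_well}

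{\bf 1) Raising the wall.} We rescale stage (i) to $s\in[0,1]$, which multiplies the Hamiltonian by a harmless constant. The Hamiltonian is defined by the form $\|\dd_x\psi\|^2+\eta(s)|\psi(a)|^2$ on $\{\psi\in H^1:\psi(1)=0\}$. By Kisy\'nski's theorem \cite{Kis}, a $C^2$ family of closed nonnegative forms with a common domain generates a unitary propagator, with classical solutions for data in the domain of the initial operator. This applies on $[0,1)$. We check the hypotheses of Lemma \ref{le_adiab}.

The eigenvalues are nondecreasing in $\eta$. The perturbation has rank one, and as $\eta\to+\infty$ the resolvent converges in norm to that of the divided box. By Lemma \ref{le_beatty},
\begin{equation}\label{gaps}
\pi\big(k-\tfrac12\big)\leq\sqrt{\lambda_k}\leq\pi\big(k+\tfrac12-c_a\big).
\end{equation}
This gives (a). It also shows that $\phi_k(s)$ tends, up to a phase, to the mode of label $g_a^{-1}(k)$.

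On each side of $a$, the function $\phi_j$ is a sinusoid of frequency $\sqrt{\lambda_j}\geq\pi/2$, so its amplitude is bounded uniformly in $j$ and $\eta$. The jump of its derivative at $a$ is $\eta\phi_j(a)$. Therefore
$$
|\phi_j(a)|\leq\frac{Cj}{j+\eta}.
$$
Let $|z-\lambda_k|=ck$. By \eqref{gaps}, $|\lambda_j-z|\geq c'(j+k)(1+|j-k|)$ for all $j$. Since $(j+\eta)(j+k)\geq j(k+\eta)$, we get
$$
\|R\delta_a\|^2=\sum_j\frac{|\phi_j(a)|^2}{|\lambda_j-z|^2}\leq\frac{C}{(k+\eta)^2}.
$$
In the same way, $\mu=(R\delta_a)(a)=\sum_j|\phi_j(a)|^2/(\lambda_j-z)$ satisfies
$$
|\mu|\leq\frac{C}{k+\eta}\sum_{j\leq2k}\frac1{1+|j-k|}+\sum_{j>2k}\frac{C}{(j+\eta)^2}\leq\frac{C\log(3k)}{k+\eta}.
$$
The resolvent identity gives $\dd_\eta^nR=(-1)^nn!\,\mu^{n-1}\la R^*\delta_a,\cdot\,\ra R\delta_a$ for $n\geq1$. Thus
\begin{equation}\label{deta}
\|\dd_\eta^nR\|\leq C_n(\log 3k)^{n-1}(k+\eta)^{-n-1}.
\end{equation}

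The function $\vartheta=1/(1+\eta)$, extended by $0$ for $s\geq1$, is smooth and nonincreasing. The Landau--Kolmogorov inequality on $[s,+\infty)$ gives $|\vartheta^{(m)}(s)|\leq C_L\vartheta(s)^{1-m/L}$ for all $L>m$. Hence $|\eta^{(m)}|\leq C_{m,\varepsilon}(1+\eta)^{1+\varepsilon}$ for all $\varepsilon>0$. We take $\varepsilon=1/(8m)$ and combine this with \eqref{deta} and the chain rule:
$$
\|\dd_s^mR\|\leq C_m(\log3k)^{m-1}(k+\eta)^{-7/8},\qquad m\geq1.
$$
This is $O(k^{-3/4})$, and it tends to $0$ as $s\to1$. At $s=0$, all the derivatives of $\eta$ vanish. So (b) holds. The stage has a unitary propagator up to its end, which sends $w_k$ to the mode of label $g_a^{-1}(k)$, up to a phase and an error $O((\tau k)^{-M})$.

\smallskip\noindent
{\bf 2) Moving the wall.} During stage (ii), the compartments evolve independently. Take the left one, of length $\ell$. The right one is treated in the same way after the reflection $x\mapsto1-x$. In the time variable of the original cycle, the equation is $i\dd_t\psi=-\tau\dd_{xx}^2\psi$. The unitary change of unknown
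$$
\psi(t,x)=\ell^{-1/2}\exp\Big(\frac{i\ell'x^2}{4\tau\ell}\Big)\,u\Big(t,\frac x\ell\Big)
$$
preserves the boundary conditions and gives
$$
i\dd_tu=\tau\ell^{-2}\Big(-\dd_{yy}^2+\frac{\ell^3\ell''}{4\tau^2}\,y^2\Big)u,\qquad y\in(0,1).
$$
A smooth change of time replaces the factor $\ell^{-2}$ by a constant. The potential is bounded with all its time derivatives, uniformly in $\tau\geq1$, and it vanishes to infinite order at both ends of the stage.

The eigenvalues are simple, stay within $O(1)$ of the free ones, and depend continuously on the coefficient of $y^2$, which lies in a compact set. This gives (a). The derivatives of the resolvent are $O(k^{-2})$ and vanish at both ends, which gives (b). Since $\ell'=0$ at both ends, Lemma \ref{le_adiab} shows that the label $\kappa$ is preserved, up to a phase and an error $O((\tau\kappa)^{-M})$.

\smallskip\noindent
{\bf 3) Conclusion.} Stage (iii) reduces to stage (i) by time reversal and complex conjugation. Stage (iv) only changes the phases. On each stage, the propagator has unitary strong limits at both ends, so the solution exists and is unique. Finally, $k$, $g_a^{-1}(k)$ and $g_bg_a^{-1}(k)$ are comparable. Adding the errors of the finitely many stages, and choosing the best phase $\alpha_k$, we obtain \eqref{main_est}. \qed

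\section{Permutation of the eigenmodes}\label{sec_perm}

We now determine all the permutations that one wall can achieve.

\begin{theorem}\label{th_perm}
A permutation is the permutation of a cycle if and only if it is an odd Collatz permutation. A corresponding list of admissible points can be computed from the affine formulas of the permutation.
\end{theorem}

Let $\cC$ be the set of odd Collatz permutations. Suppose that $\sigma\in\cC$ is affine on $r+q\Z$, with $0\leq r<q$. As $\sigma$ preserves signs, it has there the form
\begin{equation}\label{standard}
r+qn\longmapsto r'+q'n,\qquad0\leq r'<q',
\end{equation}
and $r'=0$ exactly when $r=0$. It follows that $\cC$ is a group. On the multiples of a suitable integer, $\sigma$ is the multiplication by a positive rational, which we call its \emph{slope}. The slope is a group homomorphism.

Since $g_{1/2}$ is the identity, the permutations \eqref{sigma} form the subgroup $\cG$ of $\cC$ generated by the $g_a$. We have to prove that $\cG=\cC$.

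\subsection{Cells}

A class $r+q\Z$ with $0<r<q/2$ is called \emph{low}. A \emph{cell} is the union of a low class and its opposite:
$$
[r,q]=(r+q\Z)\cup(-r+q\Z),\qquad0<r<q/2.
$$
For instance, the set $\cO$ of odd integers is the cell $[1,4]$. An element of $\cC$ \emph{carries} $[r,q]$ to $[r',q']$ if it is given by \eqref{standard} on the low class. This determines it on the whole cell. If $B$ and $B'$ are disjoint cells, the \emph{transposition} $(B\,B')\in\cC$ carries each of them to the other and fixes the remaining integers. A permutation is \emph{supported} in a set if it fixes every integer outside this set.

For $m\geq1$, the cell $[r,q]$ \emph{splits} into the $m$ cells $\pm(r+qi+qm\Z)$, $0\leq i<m$. We call all the cells so obtained its \emph{subcells}. The class $r+qi+qm\Z$ is low if $i\leq(m-1)/2$, and otherwise its opposite is low. This condition does not depend on $r$ or $q$. Therefore, a permutation which carries $B$ to $B'$ also carries each subcell of $B$ to the corresponding subcell of $B'$.

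We will use two families of generators,
$$
e_q=g_{(q-1)/q}\quad(q\geq2),\qquad d_u=g_{1/(2u)}\quad(u\geq1).
$$
From the definition of $g_a$, they act as follows, for $n\in\Z$:
\begin{align}
e_q:&\quad 2n\mapsto qn,\qquad 2r-1+(2q-2)n\mapsto r+qn\quad(0<r<q),\label{eq_e}\\
d_u:&\quad 2(2u-1)n\mapsto2un,\qquad k\mapsto uk\quad(k\in\cO).\label{eq_d}
\end{align}

\subsection{The control strategy}

\begin{proof}[Proof of Theorem \ref{th_perm}]
We first learn to move one cell at will, and then to confine the side effects. Commutators will remove them completely.

\smallskip\noindent
{\bf 1) Any cell can be carried to any other by an element of $\cG$.} We show by induction on $q$ that $[r,q]$ can be carried to $[1,3]$, which is the only cell with $q=3$. Note that $d_2$ carries $[2,6]$ to $[1,4]$, and that $e_3$ carries $[1,4]$ to $[1,3]$.

Let $q\geq4$ and $p=q-3$. The permutation $g_{p/q}$ maps affinely the $p$ odd classes modulo $2p$ and the three even classes modulo $6$ onto the $q$ classes modulo $q$. Let $r_1+q_1\Z$, with $0\leq r_1<q_1$, be the one that is mapped onto $r+q\Z$. Then $r=\rnd{qr_1/q_1}$. Since $0<r<q/2$, we have $0<r_1<q_1/2$. So $g_{p/q}$ carries $[r_1,q_1]$ to $[r,q]$. Either $[r_1,q_1]=[2,6]$, or $[r_1,q_1]=[2j-1,2p]$ for some $j$. In the latter case, $e_{p+1}$ carries it to $[j,q-2]$, and the induction hypothesis applies.

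\smallskip\noindent
{\bf 2) Elements which fix the odd integers.} We claim that there is a multiple $q_0$ of $6$ with the following property. For each $Q\in\N^*$, some $m_Q\in\cG$ is the identity on $\cO$ and the multiplication by $Q$ on $q_0\Z$.

For an odd integer $s=2u-1\geq3$, put $t_s=d_u^{-1}e_ud_2$. By \eqref{eq_e} and \eqref{eq_d}, it acts by
$$
k\mapsto2k\mapsto uk\mapsto k\quad(k\in\cO),\qquad 6n\mapsto4n\mapsto2un\mapsto2sn.
$$
So $t_s$ is the identity on $\cO$ and the multiplication by $s/3$ on $6\Z$.

Next, $g_{3/8}\,g_{2/3}$ acts by $1+8n\mapsto1+6n\mapsto1+8n$. It is the identity on $[1,8]$, and its slope is $\frac45\cdot\frac32=\frac65$. By step 1, one of its conjugates in $\cG$ is the identity on $\cO$. Multiplying this conjugate by $t_5$, we obtain $t\in\cG$ of slope $2$ which is the identity on $\cO$. Choose a multiple $q_0$ of $6$ such that $t(k)=2k$ on $q_0\Z$. For $Q=2^js$ with $s$ odd, the element $m_Q=t_{3s}\,t^j$ has the required property.

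\smallskip\noindent
{\bf 3) Confining the support.} Let $B,B'\subset\cO$ be cells. Take $g\in\cG$ carrying $B$ to $B'$, and let $Q_1/Q_2$ be its slope. Then $\tilde g=g\,m_{Q_2}m_{Q_1}^{-1}$ carries $B$ to $B'$ and has slope $1$, so it is the identity on some $Q\Z$. Hence $m_Q^{-1}\tilde g\,m_Q$ carries $B$ to $B'$ and is the identity on $q_0\Z$, a set which does not depend on $B$ or $B'$.

Now let $q\in\{q_0,2q_0\}$ and $u=q-1$. The element $e_q$ maps $2\Z$ into $q_0\Z$, and it carries $[1,2u]$ to $[1,q]\subset\cO$. Conjugating by $e_q$, we obtain the following fact.
\begin{quote}
$(*)$ Any subcell of $[1,2u]$ can be carried to any other by an element of $\cG$ supported in $\cO$.
\end{quote}
The cell $[1,2u]$ splits into $[1,4u]$ and $[2u-1,4u]$. Both are also subcells of $\cO=[1,4]$, because $u$ is odd.

\smallskip\noindent
{\bf 4) Transpositions.} The integers $u=q_0-1$ and $v=2q_0-1$ are odd and coprime. The cells
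$$
X=[1,4v],\qquad Y=[1,4u],\qquad A=[1,4uv]
$$
therefore satisfy $X\cap Y=A$. By step 1, some element of $\cG$ carries $\cO$ to $X$. It carries $[1,4u]$ to $A$, and $[2u-1,4u]$ to a cell $W\subset X\setminus A$. By $(*)$, for each subcell $B$ of $W$, there is $f\in\cG$ supported in $X$ which carries $A$ to $B$. Exchanging $u$ and $v$, we also find $h\in\cG$ supported in $Y$ which carries $A$ to a cell $W'\subset Y\setminus A$.

We apply the classical commutator argument for permutation groups. The permutations $f$ and $(A\,B)$ agree on $Y$, so $fhf^{-1}=(A\,B)h(A\,B)$. As $h$ is the identity on $B$,
$$
fhf^{-1}h^{-1}=(A\,B)\,h(A\,B)h^{-1}=(A\,B)(W'\,B).
$$
Thus $\cG$ contains a cyclic permutation of the three cells $A,W',B$.

Let $B_1,\dots,B_4$ be disjoint subcells of $W$. The $3$-cycles on $A,W',B_i$ generate the alternating group of these six cells, so $(B_1\,B_2)(B_3\,B_4)\in\cG$. A transposition of two cells is a product of this form, since both cells can be split in two. Hence $\cG$ contains every transposition of two disjoint subcells of $W$.

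\smallskip\noindent
{\bf 5) Rearrangements of $W$.} This step is in the spirit of Brin's argument for the higher-dimensional Thompson groups \cite{Brin}. A \emph{tiling} is a finite partition of $W$ into at least two subcells. A bijection between two tilings $\cP$ and $\cP'$ defines an element of $\cC$ supported in $W$, which carries each tile to its image. By step 4, whether this element lies in $\cG$ does not depend on the bijection. If it does, we write $\cP\sim\cP'$. This is an equivalence relation. We claim that any two tilings with the same number of tiles are equivalent.

Let $|\cP|=|\cP'|$, and split one tile of each into $m$ subcells. The new tilings are equivalent if and only if $\cP\sim\cP'$. Indeed, a bijection which matches the two split tiles defines the same permutation before and after the splitting. Consequently, splitting a tile into $m$ defines an injective map $S_m$ on the equivalence classes, which does not depend on the chosen tile. These maps commute, since we may split two different tiles.

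To split a tile into $2m$, we can split it into $2$ and then each part into $m$, or into $m$ and then each part into $2$. So $S_2S_m^2=S_mS_2^m$, and injectivity gives
$$
S_m=S_2^{\,m-1}.
$$
For a suitable $Q$, the tiling $\cP''$ by all the subcells of modulus $Q$ is obtained from both $\cP$ and $\cP'$ by splitting tiles. With $j=|\cP''|-|\cP|$, the classes of $\cP$ and $\cP'$ have the same image under $S_2^{\,j}$. This proves the claim.

\smallskip\noindent
{\bf 6) Conclusion.} Let $\sigma\in\cC$. Multiplying by elements $m_Q^{\pm1}$, we may assume that its slope is $1$. It is then the identity on some $q\Z$ with $q\geq2$, and $e_q^{-1}\sigma e_q$ is supported in $\cO$. By step 1, after another conjugation, we may assume that $\sigma$ is supported in $W$.

Choose $q$ such that $\sigma$ has the form \eqref{standard} on each class modulo $q$, where $q$ and all the $q'$ are multiples of the modulus of $W$. For a class $r+q\Z\subset W$, the classes $r+2q\Z$ and $r'+2q'\Z$ are both low. So are the opposites of $r+q+2q\Z$ and $r'+q'+2q'\Z$. Thus $\sigma$ carries the subcells of $W$ of modulus $2q$ to the tiles of another tiling. By step 5, $\sigma\in\cG$.

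Finally, products and equality in $\cC$ can be computed from the affine formulas. A list of admissible points is found by enumerating all lists until \eqref{sigma} holds.
\end{proof}

In particular, one wall achieves any permutation of the first $M$ modes, with an arbitrarily small error. It suffices to permute the cells $[k,2M+1]$, $1\leq k\leq M$, and to slow down the cycle.

\section{Long-time dynamics}\label{sec_long}

In this section, we repeat a cycle indefinitely. Let $\cH^s$ be the space defined by the norm $\|\psi\|_s^2=\sum_kk^{2s}|\la w_k,\psi\ra|^2$. A state is \emph{smooth} if it belongs to every $\cH^s$. The energy after $n$ periods is
$$
E_n(\psi^0)=\|\dd_x\Gamma^n\psi^0\|^2,
$$
which is comparable to $\|\Gamma^n\psi^0\|_1^2$. We denote by $V$ the unitary operator defined by $Vw_k=\alpha_kw_{\sigma(k)}$. Orbits of $\sigma$ are always taken in $\N^*$.

\begin{theorem}\label{th_long}
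Consider a cycle with permutation $\sigma$, slowed down by $\tau\geq1$.
\begin{enumerate}
\item[(a)] $\Gamma$ is bounded on each $\cH^s$, $s\geq0$. Its absolutely continuous part is unitarily equivalent to a direct sum of bilateral shifts, one for each infinite orbit of $\sigma$.
\item[(b)] If the orbit of $k$ is infinite, then $\|\Gamma^nw_k-V^nw_k\|\leq C\tau^{-2}$ for all $n\in\N$, with $C$ independent of $k$. Moreover, there is a unit vector $\Psi_k$ such that
$$
\liminf_{n\to\infty}\frac{E_n(\psi^0)}{\sigma^n(k)^2}>0\qquad\text{for all }\psi^0\in\cH^1\text{ with }\la\Psi_k,\psi^0\ra\neq0.
$$
\item[(c)] If $\sigma^n(k)\leq Ck^C$ for some $C$ and all $n\in\N$, $k\in\N^*$, then $E_n(\psi^0)=O(n^\varepsilon)$ for every smooth $\psi^0$ and every $\varepsilon>0$.
\item[(d)] If $\sigma$ has no finite orbit and $\tau$ is large enough, then $\Gamma$ is unitarily equivalent to $V$, the $\Psi_k$ form a Hilbert basis, and $\sup_{n\in\N}\|\Gamma^n-V^n\|\leq C_M\tau^{-M}$ for every $M$.
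\end{enumerate}
\end{theorem}

\begin{proof}
Let $D=\Gamma-V$. Since $D^*V=-\Gamma^*D$, we have $\|D^*w_{\sigma(k)}\|=\|Dw_k\|$. As $\sigma(k)\leq Ck$, the estimate \eqref{main_est} gives
\begin{equation}\label{smoothing}
|\la w_j,Dw_k\ra|\leq C_M\tau^{-M}\max(j,k)^{-M}.
\end{equation}
Thus $D$ is of trace class, and it maps $L^2$ continuously into every $\cH^s$.

\smallskip\noindent
{\bf (a)} The operator $V$ is bounded on $\cH^s$, and so is $\Gamma$. By the Birman--Krein theorem \cite{BK}, two unitary operators whose difference is of trace class have unitarily equivalent absolutely continuous parts. Now $V$ is a direct sum over the orbits of $\sigma$. A finite orbit gives a finite matrix. An infinite orbit gives a bilateral shift, after a change of the phases of the $w_k$.

\smallskip\noindent
{\bf (b)} We have $\|\Gamma^{-n-1}V^{n+1}w_k-\Gamma^{-n}V^nw_k\|=\|Dw_{\sigma^n(k)}\|$. The integers $\sigma^n(k)$ are distinct, so the sum of these terms is at most $C_2\tau^{-2}\sum_jj^{-2}$. This gives the first claim and the existence of $\Psi_k=\lim\Gamma^{-n}V^nw_k$. The second claim follows from
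$$
|\la w_{\sigma^n(k)},\Gamma^n\psi^0\ra|=|\la\Gamma^{-n}V^nw_k,\psi^0\ra|\longrightarrow|\la\Psi_k,\psi^0\ra|.
$$

\smallskip\noindent
{\bf (c)} All the orbits are finite. Let $\omega(k)$ be the largest element of the orbit of $k$, and regard $\omega$ as a diagonal operator. It commutes with $V$, and $k\leq\omega(k)\leq Ck^C$. So $\omega^sD$ is bounded, and
$$
\|\Gamma^n\psi^0\|_s\leq\|\omega^s\Gamma^n\psi^0\|\leq\|\omega^s\psi^0\|+n\|\omega^sD\|\,\|\psi^0\|.
$$
By interpolation with the conserved $L^2$ norm, $\|\Gamma^n\psi^0\|_1=O(n^{1/s})$ for all $s\geq1$.

\smallskip\noindent
{\bf (d)} We use Kato's method of smooth perturbations \cite{Kato}. Let $\Lambda w_k=k^{-2}w_k$. By \eqref{smoothing}, $D=\Lambda B\Lambda$ with $\|B\|\leq C_M\tau^{-M}$. Since no orbit is finite,
$$
\sum_{n\geq0}\|\Lambda V^n\psi\|^2\leq\sum_kk^{-4}\|\psi\|^2\leq2\|\psi\|^2,
\qquad
\sum_{n\geq0}\|\Lambda V^n\Lambda\|\leq\sum_{n,k}\frac1{k^2\sigma^n(k)^2}\leq3.
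$$
Put $y_n=\|\Lambda\Gamma^n\psi\|$. Duhamel's formula $\Gamma^n=V^n+\sum_{j<n}V^{n-1-j}D\Gamma^j$ gives
$$
y_n\leq\|\Lambda V^n\psi\|+\|B\|\sum_{j<n}\|\Lambda V^{n-1-j}\Lambda\|\,y_j.
$$
Take $\tau$ so large that $\|B\|\leq1/6$. Young's inequality on finite ranges of $n$ yields $\sum_ny_n^2\leq8\|\psi\|^2$. For $m<n$ and $\|\chi\|=1$,
$$
|\la\chi,(V^{-n}\Gamma^n-V^{-m}\Gamma^m)\psi\ra|
\leq\sum_{j=m}^{n-1}|\la\Lambda V^{j+1}\chi,B\Lambda\Gamma^j\psi\ra|
\leq\sqrt2\,\|B\|\Big(\sum_{j\geq m}y_j^2\Big)^{1/2}.
$$
So $V^{-n}\Gamma^n$ converges strongly to an isometry $\Omega$. The case $m=0$ gives $\|\Gamma^n-V^n\|\leq4\|B\|$ and $\|\Omega-1\|\leq2/3$. Hence $\Omega$ is unitary. Finally, $\Omega\Gamma=V\Omega$ and $\Psi_k=\Omega^{-1}w_k$.
\end{proof}

The permutation \eqref{collatz} is $g_{2/3}$, so part (a) has the following consequence.

\begin{corollary}\label{cor_collatz}
Consider any cycle made of one motion from $1/2$ to $2/3$. Its Floquet operator has nonempty absolutely continuous spectrum if and only if the permutation \eqref{collatz} has an infinite orbit.
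\end{corollary}

The next example shows that the acceleration predicted in \cite{Tur} can hold for all states.

\begin{corollary}\label{cor_nine}
Consider a cycle made of one motion from $1/2$ to $1/6$, sufficiently slowed down. The spectrum of $\Gamma$ is purely absolutely continuous. For every nonzero $\psi^0\in\cH^1$, there exist $c,C>0$ such that
$$
c\,9^n\leq E_n(\psi^0)\leq C\,9^n,\qquad n\in\N.
$$
\end{corollary}

\begin{proof}
Here $\sigma(k)=3k$ for odd $k$, and $\sigma(k)=\rnd{3k/5}<k$ for even $k>0$. Each orbit decreases until it meets an odd integer, and from then on it is tripled at every step. The spectral claim and the lower bound follow from parts (b) and (d) of Theorem \ref{th_long}. The upper bound follows by iterating $\|\Gamma\psi\|_1\leq3\|\psi\|_1+C\|\psi\|$.
\end{proof}

\section{Undecidability}\label{sec_und}

A \emph{counter machine} has finitely many states, among which an initial state and a distinct halting state, and counters $c_1,\dots,c_d\in\N$. Every state other than the halting one carries one instruction, of one of two kinds:
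\begin{itemize}
\item add $1$ to $c_i$ and go to a given state;
\item if $c_i\geq1$, subtract $1$ from it and go to a given state; otherwise go to a second given state.
\end{itemize}
It is undecidable whether a machine halts when started with all its counters equal to zero. Moreover, every recursively enumerable subset of $\N$ is the set of $x$ for which some fixed machine halts when started with $c_1=x$ and the other counters equal to zero \cite{Min}.

\begin{theorem}\label{th_und}
There is an algorithm which associates to each counter machine a list $a_1,b_1,\dots,a_N,b_N$ of admissible points, such that the following holds for every cycle through these points, whatever its period and its time profiles.
\begin{enumerate}
\item[(a)] If the machine halts from zero counters, then $\Gamma$ has absolutely continuous spectrum of infinite multiplicity on the whole circle. There is $\gamma>0$ such that $E_n(\psi^0)\geq e^{\gamma n}$ for large $n$, for every $\psi^0\in\cH^1$ outside a closed hyperplane of $L^2$.
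\item[(b)] Otherwise, $\Gamma$ has no absolutely continuous spectrum, and $E_n(\psi^0)=O(n^\varepsilon)$ for every smooth $\psi^0$ and every $\varepsilon>0$.
\end{enumerate}
In particular, no algorithm distinguishes these two behaviours from the list of the points.
\end{theorem}

\begin{theorem}\label{th_univ}
Let $\mathcal S\subset\N$ be recursively enumerable and let $\varepsilon>0$. There exist a sufficiently slow cycle and a finite union $F$ of residue classes with the following property. If $P_F$ is the orthogonal projector on the modes $w_k$ with $k\in F$, then
$$
\sup_{n\in\N}\|P_F\Gamma^nw_{3^x}\|\geq1-\varepsilon\quad\text{if }x\in\mathcal S,
\qquad
\sup_{n\in\N}\|P_F\Gamma^nw_{3^x}\|\leq\varepsilon\quad\text{if }x\notin\mathcal S.
$$
\end{theorem}

\subsection{Proof of Theorem \ref{th_und}}

In case (b), we must control every orbit, including those which encode no meaningful computation. We achieve this by giving the machine a conserved budget.

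\smallskip\noindent
{\bf 1) The configuration graph.} Add a reserve counter $c_0$. Each addition takes its unit from $c_0$, and is impossible if $c_0=0$. Each subtraction returns its unit to $c_0$. A \emph{configuration} consists of a state and of values of $c_0,\dots,c_d$. The transitions are given by finitely many bijections $f_j:X_j\to Y_j$, $j=1,\dots,J$, one for each branch of each instruction. The sets $X_j$ are disjoint. Each $X_j$ or $Y_j$ is defined by a state and by a condition $c_i=0$ or $c_i\geq1$, and $f_j$ translates the counters by a fixed vector.

Consider the graph with an edge from $\xi$ to $f_j(\xi)$ for each $j$ and each $\xi\in X_j$. The \emph{budget} $c_0+\dots+c_d$ is constant on each connected component, so the components are finite. We call \emph{initial} a configuration in the initial state with $c_1=\dots=c_d=0$. A component contains at most one of them.

Each vertex has at most one outgoing edge, and a halting configuration has none. A component which contains a halting configuration therefore has fewer edges than vertices. It is a tree, it has no other vertex without an outgoing edge, and all its forward paths end at the halting configuration. Consequently, the machine halts if and only if some component contains both an initial and a halting configuration.

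\smallskip\noindent
{\bf 2) A reversible tour.} As in \cite{LMT}, we walk around the components. Consider the pairs $(\xi,i)$, where $\xi$ is a configuration and $i\in\{\pm1,\dots,\pm J\}$. Let $\rho$ permute cyclically the $2J$ values of $i$. Let $\iota$ exchange $(\xi,j)$ and $(f_j(\xi),-j)$ for all $j$ and $\xi\in X_j$, and fix the other pairs.

All the orbits of $\rho\iota$ are finite. Over a component which is a tree, there is only one orbit. Indeed, $\rho$ has one orbit for each vertex. When we compose it with the transpositions of the edges, one at a time, each transposition joins two different orbits and so merges them.

\smallskip\noindent
{\bf 3) Detecting the halt.} Add a bit $\nu\in\{0,1\}$ and a counter $z\in\N$. Consider the two involutions of $\{0,1\}\times\N$ given by
$$
I:(0,z)\leftrightarrow(1,z),\qquad I':(1,z)\leftrightarrow(0,z+1),
$$
where $I'$ fixes $(0,0)$. Define a permutation $\zeta$ of the points $(\xi,i,\nu,z)$ as follows. It applies $I$ to $(\nu,z)$ if $i=1$ and $\xi$ is initial. It applies $I'$ if $i=1$ and $\xi$ is halting. It fixes the other points. We study $\rho\iota\zeta$.

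Suppose that the machine does not halt. Each orbit of $\rho\iota$ then contains at most one pair at which $\zeta$ acts. After one turn, $(\nu,z)$ has been transformed by $I$, by $I'$ or by the identity. So every orbit of $\rho\iota\zeta$ is finite, and $z$ varies by at most $1$ along it.

Suppose that the machine halts. Some orbit of $\rho\iota$, of length $L$, contains exactly one pair of each kind. We start at the initial one with $(\nu,z)=(0,0)$. Since $I'I(0,z)=(0,z+1)$, we have $z\geq\lfloor n/L\rfloor$ after $n$ steps.

\smallskip\noindent
{\bf 4) Coding by integers.} Number the finitely many triples (state, $i$, $\nu$) by $e\in\{0,\dots,K-1\}$. Choose distinct odd primes $p_0,\dots,p_d,p$. Each integer not divisible by $2^K$ can be written uniquely as
$$
k=2^e\,p_0^{c_0}\cdots p_d^{c_d}\,p^z\,m,\qquad m\text{ prime to }2p_0\cdots p_dp.
$$
We let $\rho$, $\iota$ and $\zeta$ act on the exponents, keeping $m$ unchanged and fixing the multiples of $2^K$. Each of them multiplies $k$ by a positive rational, which depends only on $e$ and on which counters vanish. These data are determined by $k$ modulo $2^Kp_0\cdots p_dp$. So the three permutations belong to $\cC$, and so does $\sigma=\rho\iota\zeta$. Theorem \ref{th_perm} computes a list of admissible points for $\sigma$.

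If the machine halts, each positive value of $m$ gives a different infinite orbit, with $\sigma^n(k)\geq3^{\lfloor n/L\rfloor}$. Parts (a) and (b) of Theorem \ref{th_long} then give case (a).

If it does not halt, all the orbits are finite. Along the orbit of $k$, the integer $m$ is constant, the budget is constant and at most $\log_3k$, and $z$ varies by at most $1$. Hence $\sigma^n(k)\leq Ck^C$. Parts (a) and (c) of Theorem \ref{th_long} give case (b). \qed

\subsection{Proof of Theorem \ref{th_univ}}

Take a machine whose halting set is $\mathcal S$. We add two counters $y,y'$, which do not count in the budget, and a new initial state followed by a loop. As long as $y\geq1$, the loop moves one unit from $y$ to $y'$ and then adds $1$ to $c_1$. When $y=0$, the original machine is started. A configuration is now called initial if it is in the new initial state and $y'=c_1=\dots=c_d=0$. Both the budget and the input $x=y+y'$ are constant on the components, and steps 1 and 2 above hold for each value of $x$.

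We omit the counter $z$. We let $\zeta$ apply $I'I$ to $(\nu,c_0)$ when $i=1$ and $\xi$ is initial, and fix the other points. Start from the initial configuration with $y=x$ and $c_0=0$, with $i=1$ and $\nu=0$. The permutation $\rho\iota\zeta$ raises the budget by $1$, follows one full orbit of $\rho\iota$, raises the budget again, and so on. This orbit is infinite, and it meets a halting configuration if and only if $x\in\mathcal S$.

We code as in step 4, with the prime $3$ for $y$ and with $e=0$ for the starting triple. The starting point is then the integer $3^x$. The halting state is read from $e$, so it corresponds to a union $F$ of classes modulo $2^K$. Theorem \ref{th_perm} provides a cycle. By Theorem \ref{th_long}(b), after slowing it down, we have $\|\Gamma^nw_{3^x}-V^nw_{3^x}\|\leq\varepsilon$ for all $n$ and $x$. \qed

\subsection{Comments}

Theorem \ref{th_und} requires no tuning of the durations or of the time profiles. These can be fixed once and for all, so the undecidability lies in the finite list of rational points. Three hypotheses, however, are needed in our proofs.

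First, the wall must become impenetrable. For finite $\eta$, the eigenvalues never cross, and adiabatic transport around a closed path brings each mode back to itself. Second, the wall must be raised and removed exactly at admissible points. Our results say nothing about irrational points, and thus about the growth predicted in \cite{Tur,DJT} for typical positions. Third, we use the mixed boundary conditions. With Dirichlet conditions at both ends, the frequencies $n\pi/a$ and $m\pi/(1-a)$ come arbitrarily close for every $a$, and the gaps in \eqref{gaps} are lost. For the Dirichlet box of \cite{CD}, our theorems apply to the even states under two symmetric walls. We do not treat a single wall in that box.

\end{document}
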